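# Environments with Imitation Exponent Below One Admit Self-Optimising Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite ergodic Markov decision process can be learned because no mistake made in it is permanent. We ask how much of this survives when the environment has finitely many actions and perceptions but depends on its history in an arbitrary way. Suppose that each stream of $m$ rewards obtainable after some history can be imitated, by a policy that works after all histories, with fidelity (squared Hellinger affinity) at least of order $m^{-\theta}$. We prove that one policy is self-optimising in all such environments with $\theta<1$, and that its expected loss per cycle after $T$ cycles is bounded by a negative power of $\log T$. The threshold is sharp: learning can be impossible even when the fidelity exceeds $1/m$ by every power of $\log m$. Below the threshold, a worst case loss of order $1/\log T$ is unavoidable.

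## 1 Introduction

An agent that learns by trial and error needs an environment that forgives the errors. Legg and Hutter [10] expressed this as ergodicity, understood informally as the requirement that no possibility is ever lost. They proved that one policy is self-optimising in all finite ergodic Markov decision processes (MDPs). Their definition of ergodicity applies to general environments, but there it is too weak. A way of earning reward may remain possible while the chance of sustaining it for $m$ cycles shrinks with $m$. How fast may it shrink?

We determine the critical exponent. Our measure is the *imitation cost* $\rho(m)$: the delay needed before imitating a stream of $m$ rewards, divided by the fidelity of the imitation. It is taken in the worst case over streams and starting histories. For finite action and perception spaces we prove the following.

* One policy is self-optimising in every environment with $\liminf_m \log\rho(m)/\log m<1$ (Theorem 7.1). No Markov property, finite hidden state, continuity in the past or countable list of models is assumed.
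* If $\rho(m)\le cm^\theta$ for all $m$, with $\theta<1$, then no history costs more than $O(m^{1-\eta})$ of the next $m$ rewards, where $\eta=\eta(\theta)>0$ (Corollary 5.3). The policy's expected loss per cycle is then $O((\log T)^{-\eta})$, uniformly over these environments.
* There are two environments, each with $\rho(m)=O(m/(\log m)^k)$ for every $k$, that have no common self-optimising policy (Theorem 6.1).
* Even when $\rho\le4$, the worst case loss per cycle is at least of order $1/\log T$ (Theorem 6.2).

It is tempting to argue that the agent can retry an imitation until it succeeds, so that $\rho(m)=o(m)$ should suffice. The third result shows that this is false. Fidelity may come entirely from reward strings that are rare both for the original and for the imitation. Our main step is a multiscale inequality, Theorem 4.5, which controls such strings.

Self-optimising policies are known for finite connected partially observable MDPs [5], and for finite order Markov environments whose optimal average reward is independent of the starting state [6]. For arbitrary dependence, Hutter [8] showed that Bayes-optimal policies are self-optimising on a countable class whenever any policies are. Ryabko and Hutter [12] constructed a policy for each countable class of *value-stable* environments, and asked for conditions that avoid countability. Value-stability assumes that the optimal level of reward can be regained, whereas we derive this. The two conditions are not nested, since theirs lets the recovery time grow with the history.

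The closest probabilistic result is due to Berger, Conache, Johansson and Öberg [2], who build on [9]. They prove uniqueness of the stationary law for positive chains without actions whose dependence on the distant past fades quickly enough. We owe to that work the use of the Hellinger affinity and of geometric scales. The policy itself is a standard bandit algorithm [1] run on growing blocks, in the manner of [4, 11]. What is new is the proof that imitation makes such a policy optimal. We make no claim about its computational cost, and we do not determine the best $\eta$.

We assume familiarity with martingales and stopping times. Logarithms are natural unless a base is shown. The **fidelity** of two distributions on a finite set is

$$F(p,q):=\Big(\sum_z\sqrt{p(z)q(z)}\Big)^2 .$$

By the Cauchy–Schwarz inequality, if $p\ge\sum_i a_ip_i$ and $q\ge\sum_i b_iq_i$ pointwise, for distributions $p_i,q_i$ and weights $a_i,b_i\ge 0$, then

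$$\sqrt{F(p,q)}\ \ge\ \sum_i\sqrt{a_ib_i\,F(p_i,q_i)} . \tag{1}$$

In particular $\sqrt F$ is jointly concave, and $F$ does not decrease when both distributions pass through the same random map.

## 2 Environments and Imitation

Fix a finite action space $\mathcal Y$ and a finite perception space $\mathcal X$. Each perception includes a reward in $[0,1]$. In cycle $t$ the agent takes action $y_t$ and receives perception $x_t$, with reward $r_t$.

**2.1 Definition.** An **environment** $\mu$ gives a distribution $\mu(\cdot\,|\,hy)$ on $\mathcal X$ for each history $h\in(\mathcal Y\times\mathcal X)^*$ and action $y$. A **policy** chooses actions from the history, possibly using private randomness. We write $\mu_h$ for the environment that continues from $h$.

We consider only histories that have positive probability under some policy, including the empty history. A policy run in $\mu_h$ starts afresh and is not shown $h$.

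**2.2 Definition.** A **target** of length $m$ is the distribution of the first $m$ rewards of some policy in some $\mu_h$. An **imitator with delay** $N\ge1$ is a policy together with a stopping rule $0\le\tau\le N$, which may also be randomised. Its **output** is the distribution of $r_{\tau+1}\cdots r_{\tau+m}$.

**2.3 Definition.** The **imitation cost** $\rho(m)$ of $\mu$ is the infimum of the numbers $\rho$ with the following property. For each target $p$ of length $m$ there is an imitator, with some delay $N$, whose output $q_{h'}$ in $\mu_{h'}$ satisfies

$$F(p,q_{h'})\ge N/\rho\qquad\text{for every history }h'.$$

The **imitation exponent** is $\theta(\mu):=\liminf_{m\to\infty}\log\rho(m)/\log m\in[0,\infty]$.

The imitator may depend on $\mu$ and on the target, but not on $h'$. It only has to exist, and the learning agent is never told what it is.

**2.4 Proposition.**

*(a) If $\mu$ is a partially observable MDP with finitely many states, each reachable from every other, then $\rho$ is bounded.*

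*(b) Suppose that, for every policy and every $m$, the distributions of the next $m$ cycles after any two histories have Kullback–Leibler divergence at most $\theta\log m+c$. Then $\theta(\mu)\le\theta$.*

*(c) Suppose that $F(\mu(\cdot|hy),\mu(\cdot|h'y))\ge f_k>0$ for all $y$ whenever $h$ and $h'$ share their last $k\ge0$ cycles. If $\limsup_k k(1-f_k)<1$, then $\theta(\mu)<1$.*

**Proof.** (a) Let there be $n$ states. The imitator acts uniformly at random for a number of cycles drawn uniformly from $\{0,\dots,n-1\}$, and then runs the target's policy. At that moment every state has probability at least some $c>0$ depending only on $\mu$. Thus $q_{h'}\ge cp$, and $\rho(m)\le n/c$ by (1).

In (b) and (c) the imitator runs the target's policy at once. It suffices to bound the fidelity of the full action and perception strings. For (b), Jensen's inequality shows that $-\log F$ is at most the divergence. For (c), summing over the cycles from last to first gives $F\ge f_0\cdots f_{m-1}$. □

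Part (a) includes finite ergodic MDPs. Suppose next that all perceptions have positive probability, and that the log-probabilities compared in (c) differ by at most $v_k<\infty$. Then we may take $f_k=\cosh^{-2}(v_k/2)$. So (c) applies when $\limsup\sqrt k\,v_k<2$, which is the condition of [2], now with actions allowed.

## 3 Expected Value

**3.1 Definition.** For a policy $\pi$ and an environment $\nu$, the **expected total value** is $V_m^{\pi\nu}:=\mathbf E(r_1+\dots+r_m)$. The **optimal value** is $V_m^{*\nu}:=\max_\pi V_m^{\pi\nu}$. The policy $\pi$ is **self-optimising** in $\nu$ if

$$\frac1T\big(V_T^{*\nu}-V_T^{\pi\nu}\big)\to0 .$$

Let $\mathcal K$ be the set of finite mixtures of the environments $\mu_h$. A mixture describes an agent that takes over after a random history which it has not seen. By Bayes' rule, if $\nu\in\mathcal K$ then every $\nu_h\in\mathcal K$.

**3.2 Definition.** The **best** and **worst values** of $\mu$ are

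$$V_m^+:=\sup_{\nu\in\mathcal K}V_m^{*\nu}=\sup_hV_m^{*\mu_h},\qquad V_m^-:=\inf_{\nu\in\mathcal K}V_m^{*\nu}.$$

The two suprema agree because $V_m^{*\nu}$ is convex in $\nu$. The difference $V_m^+-V_m^-$ bounds the harm done by a bad history together with the harm done by not knowing it.

**3.3 Lemma.** *The limits $g^\pm:=\lim_m V_m^\pm/m$ exist, and $V_m^-/m\le g^-\le g^+\le V_m^+/m$ for all $m$. Under any policy in $\mu$, the average reward has upper limit at most $g^+$ with probability 1.*

**Proof.** Since $\mathcal K$ is closed under conditioning, $V^+$ is subadditive and $V^-$ is superadditive. Fekete's lemma gives the first statement. For the second, cut time into blocks of $m$ cycles. Each block has conditional expected reward at most $V_m^+$. Apply the strong law for bounded martingale differences and let $m\to\infty$. □

The next two sections show that $\theta(\mu)<1$ forces $g^+=g^-$.

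## 4 Analysis of Reward Streams

This section concerns only distributions on strings. Let $\mathcal R\subset[0,1]$ be a finite set containing $0$, and fix a baseline $b\in[0,1]$. The **surplus** of a reward string and its **rise** are

$$S_t:=\sum_{i=1}^t(r_i-b),\qquad M_t:=\max_{0\le s\le t}S_s .$$

The surplus moves by at most 1 in each step.

**4.1 Definition.** The **budget** of a distribution $q$ on $\mathcal R^n$ is $W(q):=\max_\tau\mathbf E_qS_\tau$, where $\tau$ ranges over stopping times with $0\le\tau\le n$.

The budget is non-negative and convex in $q$. It is zero for the point mass on the all-zero string.

Now fix a distribution $p$ on $\mathcal R^m$. For a prefix $z$ of positive probability, let $p_z$ be the conditional distribution of the remaining rewards. Define

$$\Phi(z,w):=\max\{F(p_z,q):W(q)\le w\},$$

the best fidelity that budget $w$ can buy after $z$.

When we work from a prefix $z$, time and surplus are counted from the end of $z$. We write $\mathbf E_z$ for expectation under $p_z$, and $z_\tau$ for $z$ followed by the next $\tau$ rewards. Stopping times are at most $m-|z|$. They are defined on all strings, and the bounds we impose on them hold on all strings.

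**4.2 Lemma.** *For $v\ge0$ and $w>0$, we have $\Phi(z,v)\le(1+v/w)\,\Phi(z,w)$.*

**Proof.** For $v\le w$ this is monotonicity. For $v>w$, mix a maximiser for budget $v$, given weight $w/v$, with the all-zero string. The mixture has budget at most $w$, and by (1) it keeps at least the fraction $w/v$ of the fidelity. □

The next lemma says that a budget can be spent on following the stream for a while.

**4.3 Lemma.** *If $S_t\le v$ for all $0\le t\le\tau$, then $\mathbf E_z\Phi(z_\tau,w)\le\Phi(z,v+w)$.*

**Proof.** Let $Z$ be the left side, which we may assume positive. Define $q$ by choosing a stopped string $s$ with probability $p_z(s)\Phi(zs,w)/Z$ and continuing with a maximiser for $\Phi(zs,w)$. Then

$$\sqrt{F(p_z,q)}=\sum_s p_z(s)\Phi(zs,w)/\sqrt Z=\sqrt Z .$$

Stopping before $\tau$ gives surplus at most $v$. Stopping later adds at most $w$ in conditional expectation. Hence $W(q)\le v+w$. □

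In the other direction, a small budget can rarely pay for a long climb.

**4.4 Lemma.** *Let $\Lambda\ge2$ be an integer, $H:=\sum_{i=1}^{4\Lambda}1/i$, $u>0$ and $w:=\Lambda u$. Suppose that $-2u\le S_t\le3w$ for all $t\le\tau$, and put $\psi:=1+\lfloor M_\tau/u\rfloor$. Then*

$$\Phi(z,3u)\le15H\;\mathbf E_z\big[\Phi(z_\tau,w)/\psi\big].$$

**Proof.** Let $W(q)\le3u$. For a stopped string $s$, let $W_s$ be the budget of $q$ conditioned on $s$. Following $\tau$ by an optimal stopping time gives $\mathbf E_q(S_\tau+W_s)\le3u$, so $\mathbf E_qW_s\le5u$.

Stopping at $\tau$ or on first reaching $iu$, whichever comes first, gives

$$q(M_\tau\ge iu)\le\frac5{i+2}.$$

Since $\psi\le1+3\Lambda\le4\Lambda$ and $H\ge2$, we obtain

$$\mathbf E_q\big[\psi\,(1+W_s/w)\big]\le1+\sum_{i=1}^{3\Lambda}\frac5{i+2}+\frac{4\Lambda\cdot5u}{w}\le5H+20\le15H .$$

Split the fidelity at $\tau$, and apply Lemma 4.2 and then the Cauchy–Schwarz inequality:

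$$F(p_z,q)\le\Big(\sum_s\sqrt{p_z(s)\,q(s)\,(1+W_s/w)\,\Phi(zs,w)}\Big)^2\le\mathbf E_z\Big[\frac{\Phi(z_\tau,w)}\psi\Big]\cdot15H .$$

Maximising over $q$ completes the proof. □

We can now prove the inequality on which the paper rests.

**4.5 Theorem.** *For every $\gamma>0$ there are constants $K,C\ge1$, depending only on $\gamma$, with the following property. If $\Phi(z,1)\ge1/\rho$ for every prefix $z$ of positive probability, then for all $\lambda>0$,*

$$\mathbf E_pS_m\le\lambda m+C\lambda^{-K}\rho\,m^\gamma .$$

The proof is an induction on the height through which the surplus moves. A steady climb of height $\Lambda u$ consists of about $\Lambda$ climbs of height $u$. Lemma 4.4 lets us combine their error terms at the price of a factor of order $\log^2\Lambda$, rather than $\Lambda$. A climb with setbacks has more parts, but it covers some height twice. We can therefore allow those parts a slightly steeper slope, and the factor $\lambda^{-K}$ pays for their number.

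**Proof.** Choose $\Lambda\geq2$ with $30H^2\le\Lambda^\gamma$. Put $\varepsilon:=1/(2\Lambda)$ and choose $K$ with $(1+\varepsilon)^K\ge4\Lambda$. Call $\tau$ **$w$-confined** if $|S_t|<w$ for all $t<\tau$.

We claim that for $w=\Lambda^n$, every prefix $z$, every $w$-confined $\tau$ and every $\lambda>0$,

$$\mathbf E_zM_\tau\le\lambda\,\mathbf E_z\tau+\lambda^{-K}A_n\,\Phi(z,3w),\qquad A_n:=2\rho\,(30H^2)^n. \tag{2}$$

For $n=0$ we have $M_\tau\le\min(\tau,2)$. The first term on the right suffices when $\lambda\ge1$, and the second when $\lambda<1$.

Let $n\ge1$, put $u:=\Lambda^{n-1}$, and assume (2) at height $u$. Note that $M_\tau\le w+1\le2w$.

*Runs.* Cut $[0,\tau]$ into consecutive runs. A run ends when the surplus is first at least $u$ below its maximum within that run, or at $\tau$ if that is earlier. Let $\tau_j$ be the end of run $j$, with $\tau_0=0$. Let $G_j$ be the rise of run $j$, measured from its own start. Runs after $\tau$ are empty. We show that

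$$M_\tau\le G_1+\frac1{1+\varepsilon}\sum_{j=2}^{4\Lambda}G_j . \tag{3}$$

This is clear if $M_\tau=G_1$. Otherwise the maximum is first attained in some run $j\ge2$. Put $G:=\sum_{i\le4\Lambda}G_i$. Any run $i$ that ends before $\tau$ changes the surplus by at most $G_i-u$. So if $j\le4\Lambda$, then $M_\tau\le G-u$. If $j>4\Lambda$, then

$$-w<S_{\tau_{4\Lambda}}\le G-4w,$$

and so $G>3w\ge M_\tau+u$. In both cases

$$G-G_1\ge(M_\tau-G_1)+u\ge(1+\varepsilon)(M_\tau-G_1),$$

because $M_\tau-G_1\le2w=u/\varepsilon$. This proves (3).

*Pieces.* Cut run $j$ into consecutive non-empty pieces. A piece ends when the surplus is first at least $u$ above its value at the start of the piece, or at $\tau_j$ if that is earlier. Let $\sigma_1,\dots,\sigma_J$ be the starting times of the pieces, where $J$ is random.

Each piece is $u$-confined, and $G_j$ is at most the sum of the rises of the pieces. Applying the induction hypothesis at each $\sigma_k$ gives, for any $\lambda'>0$,

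$$\mathbf E_zG_j\le\lambda'\,\mathbf E_z(\tau_j-\tau_{j-1})+(\lambda')^{-K}A_{n-1}\,\mathbf E_z\sum_{k=1}^J\Phi(z_{\sigma_k},3u). \tag{4}$$

Between $\sigma_k$ and $\tau_j$, the surplus measured from $\sigma_k$ stays in $[-2u,3w]$. Lemma 4.4 therefore applies at $z_{\sigma_k}$, with the end of the run as stopping time. Write $\psi_k$ for the corresponding $\psi$.

Every piece except the last increases the surplus by at least $u$. Hence $\psi_k\ge J-k+1$ and $J\le4\Lambda$, so $\sum_k1/\psi_k\le H$. Lemmas 4.4 and 4.3 now give

$$\mathbf E_z\sum_{k=1}^J\Phi(z_{\sigma_k},3u)\le15H^2\,\mathbf E_z\Phi(z_{\tau_j},w)\le15H^2\,\Phi(z,3w). \tag{5}$$

*Conclusion.* Substitute (4) and (5) into (3), taking $\lambda'=\lambda$ for the first run and $\lambda'=(1+\varepsilon)\lambda$ for the others:

$$\mathbf E_zM_\tau\le\lambda\,\mathbf E_z\tau+\lambda^{-K}\,15H^2A_{n-1}\,\Phi(z,3w)\Big(1+\frac{4\Lambda}{(1+\varepsilon)^{K+1}}\Big).$$

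The last factor is at most 2, which proves (2).

Finally take $z$ empty, $n=\lceil\log_\Lambda m\rceil$ and $\tau=m$, which is $\Lambda^n$-confined. Since $\Phi\le1$ and $A_n\le60H^2\rho\,m^\gamma$, the theorem holds with $C=60H^2$. □

## 5 Convergence of Expected Average Value

We return to the environment $\mu$, and let $\mathcal R$ be its set of rewards together with 0. To use Theorem 4.5 we need imitations of small budget. We obtain them by running the imitators from a very unfavourable start.

**5.1 Lemma.** *Let $L>2m$ and $V_L^-/(L-2m)<b\le1$. Then there is $\zeta\in\mathcal K$ in which $\mathbf ES_\tau\le0$ for every policy and every stopping rule $\tau\le2m$.*

**Proof.** Suppose not. Then each $\zeta\in\mathcal K$ has a policy and a stopping rule $\tau\le2m$ with $\mathbf ES_\tau>0$. By fixing the private randomness we may take both deterministic, and then $\tau\ge1$.

We show by induction that $V_n^-\ge b(n-2m)$. This is trivial for $n\le2m$. For larger $n$, use the policy just described until $\tau$ and act optimally afterwards:

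$$V_n^{*\zeta}\ge\mathbf E\big(r_1+\dots+r_\tau+V^-_{n-\tau}\big)\ge b\,\mathbf E\tau+b(n-\mathbf E\tau-2m)=b(n-2m).$$

The case $n=L$ contradicts the choice of $b$. □

**5.2 Theorem.** *Let $\gamma,K,C$ be as in Theorem 4.5. For every environment and all $L>2m\ge2$,*

$$\frac{V_m^+}m\le\frac{V_L^-}{L-2m}+2C\Big(\frac{\rho(m)}{m^{1-\gamma}}\Big)^{1/(K+1)} .$$

**Proof.** The bound is trivial if $\rho(m)\ge m$ or $V_L^-\ge L-2m$. Otherwise choose $\rho$ with $\rho(m)<\rho<m$, and choose $b$ and $\zeta$ as in Lemma 5.1.

Take any target of length $m$, and an imitator for it as in Definition 2.3. Its delay satisfies $N\le\rho<m$. Let $q$ be its output in $\zeta$. By concavity, $q$ has fidelity at least $N/\rho$ with the target.

Let $\tau$ be the imitator's stopping rule and $\sigma$ a stopping time for its output. Then $\tau+\sigma\le2m$ is a stopping rule, so

$$\mathbf E(S_{\tau+\sigma}-S_\tau)\le-\mathbf ES_\tau\le N .$$

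Thus $W(q)\le N$. Mix $q$, given weight $1/N$, with the all-zero string. We find that every target has fidelity at least $1/\rho$ with some distribution of budget at most 1.

This property survives truncation of the reward string. It also survives mixing of targets, by (1) and the convexity of $W$.

Now let $p$ be the target produced by an optimal policy in some $\mu_h$. Conditioning on the full history shows that each $p_z$ is a mixture of truncated targets. Hence $\Phi(z,1)\ge1/\rho$ for all $z$. Theorem 4.5 with $\lambda=(\rho\,m^{\gamma-1})^{1/(K+1)}$ gives

$$V_m^{*\mu_h}/m-b\le(1+C)\lambda\le 2C\lambda .$$

Take the supremum over $h$, and let $\rho$ and $b$ decrease to their lower limits. □

**5.3 Corollary.**

*(a) If $\theta(\mu)<1$ then $g^+=g^-$.*

*(b) For each $\theta\in[0,1)$ there is $\eta>0$ such that, if $\rho(m)\le cm^\theta$ for all $m$, then*

$$V_L^+-V_L^-=O(L^{1-\eta}).$$

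*The implied constant depends only on $\theta$ and $c$.*

**Proof.** (a) Take $0<\gamma<1-\theta(\mu)$. Letting $L\to\infty$ in Theorem 5.2 gives

$$g^+\le g^-+2C\big(\rho(m)m^{\gamma-1}\big)^{1/(K+1)}.$$

The last term tends to zero along a sequence of values of $m$.

(b) Take $\gamma=(1-\theta)/2$ and, for $L\ge9$, $m=\lfloor\sqrt L\rfloor$. Subadditivity gives $V_L^+/L\le V_m^+/m+m/L$. Also $V_L^-/(L-2m)\le V_L^-/L+O(m/L)$. The claim follows with $\eta=\gamma/(2K+2)$. □

## 6 Two Limits on Learning

Before constructing the policy we show what cannot be achieved. In our first example the opening action decides the agent's fate, as in the familiar heaven and hell environments. The use of heavy tailed stretches to make two regimes resemble each other goes back to Hofbauer [7]. Here the two regimes take turns at behaving atypically, and the many ways of doing so add up to a fidelity well above $1/m$.

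**6.1 Theorem.** *There are two environments on the same finite spaces, each with $\rho(m)=O(m/(\log m)^k)$ for every $k$, such that no policy is self-optimising in both.*

**Proof.** Put $\kappa_\ell:=c\,\ell^{-2}(\log(\ell+1))^{-3/2}$ for $\ell\ge1$, with $c$ chosen so that $\sum_\ell\ell\kappa_\ell=1/4$.

*The environments.* The actions are *accept*, *decline* and *restart*. After acting, the agent observes an offer, which is 0 or 1. The reward equals the offer if the action was *accept*, and is 0 otherwise. A hidden clock $t=1,2,\dots$ drives two independent hidden processes.

* *Outages.* Independently for each pair $(t,\ell)$, with probability $\kappa_\ell$ an outage covers the times $t,\dots,t+\ell-1$.
* *Permits.* If no earlier permit covers $t$, then at most one new permit is issued. For each $\ell\ge t$, it covers $t,\dots,t+\ell-1$ with probability $\kappa_\ell$.

The offer is 1 exactly when there is no outage and the agent either has a permit or is *privileged*. The first action confers privilege if it is *accept* in the first environment, and if it is *decline* in the second. A restart yields offer 0, removes privilege for good, cancels all outages and permits, and makes the next cycle time 1.

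*No common policy.* A privileged agent can earn at least $3/4$ in expectation in each cycle after the first. An unprivileged agent earns at most $T/4$ in expectation over $T$ cycles, since the permit issued in any one cycle has expected length at most $1/4$. In one of the two environments, a given policy misses privilege with probability at least $1/2$. Its loss per cycle there is at least $1/4-o(1)$.

*Reduction to one target.* Let $U$ be the distribution of the indicators $u_1\cdots u_m$ of "no outage" for a fresh outage process. Let $U'$ be the distribution of the $m$ offers following a restart, if no further restart occurs.

Consider the target given by a policy $\pi$ after a history $h$. Until $\pi$ restarts, its offers are $u_tv_t$. Here $u\sim U$ records the outages beginning after $h$. The binary string $v$ is independent of $u$ and records older outages, permits and privilege. If $h$ is empty, the distribution of $v$ depends on the first action of $\pi$.

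The imitator restarts once, so its delay is 1. It simulates $v$ privately and runs $\pi$ on its own offers multiplied by $v_t$. It accepts when $\pi$ accepts and $v_t=1$, and otherwise declines. If $\pi$ restarts, the imitator restarts too and from then on simply obeys $\pi$.

The target and the output are images of $U$ and $U'$ under the same random map. Hence $\rho(m)\le1/F(U,U')$.

*The fidelity.* Fix $k$. Consider all tuples of integers $\ell_1,\dots,\ell_{2k}$ with

$$m^{(2i-1)/(4k+1)}\le\ell_i\le m^{2i/(4k+1)},$$

and put $t_i:=1+\ell_1+\dots+\ell_{i-1}$. For large $m$ we have $\ell_i\ge t_i$ and $t_{2k+1}\le m$. Call an outage $(t,\ell)$ *big* if $\ell\ge t$. For each tuple define two events.

* $A$, in the process generating $U$: the big outages are exactly the $(t_i,\ell_i)$ with $i$ even.
* $B$, in the process generating $U'$: there is no big outage, and the permits issued up to time $m$ are exactly the $(t_i,\ell_i)$ with $i$ odd, followed by one of length at least $m$ at time $t_{2k+1}$.

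Because $\sum_t\sum_{\ell\ge t}\kappa_\ell=1/4$,

$$\Pr(A)\ge\tfrac34\prod_{i\text{ even}}\kappa_{\ell_i},\qquad\Pr(B)\ge\big(\tfrac34\big)^2\prod_{i\text{ odd}}\kappa_{\ell_i}\sum_{\ell\ge m}\kappa_\ell .$$

Given $A$ and $B$ respectively, the two strings have the same distribution. Each is zero on the even stretches, and is determined elsewhere by the outages that are not big. Different tuples give disjoint events on both sides. By (1),

$$\sqrt{F(U,U')}\ge\tfrac12\Big(\sum_{\ell\ge m}\kappa_\ell\Big)^{1/2}\prod_{i=1}^{2k}\sum_{\ell_i}\sqrt{\kappa_{\ell_i}} .$$

The tail sum has order $m^{-1}(\log m)^{-3/2}$, and each sum over $\ell_i$ has order $(\log m)^{1/4}$. So $F(U,U')$ is at least of order $(\log m)^{k-3/2}/m$. As $k$ was arbitrary, the theorem follows. □

By Corollary 5.3, both environments have exponent exactly 1. They are also ergodic in the sense of [10], since restarting in every second cycle produces both offers infinitely often.

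The second limit is a standard password argument.

**6.2 Theorem.** *Let actions and rewards be binary. For every policy $\pi$ and every $T$ there is an environment $\mu$ with $\rho(m)\le4$ for all $m$ such that*

$$V_T^{*\mu}-V_T^{\pi\mu}\ge\tfrac14\lfloor T/L\rfloor,\qquad L:=2\lceil\log_2(2T)\rceil+3 .$$

**Proof.** Put $k=\lceil\log_2(2T)\rceil$. The passwords are the strings $1^{k+1}0v0$ with $v\in\{0,1\}^k$. Two occurrences of the same password cannot overlap. In the environment for a password, the reward is 1 when the last $L$ actions spell it, and is otherwise a fair coin.

Run one policy after two histories $h$ and $h'$. Along any continuation, at most one occurrence of the password straddles the end of $h$, and at most one straddles the end of $h'$. So both distributions of the continuation are at least half of the distribution that gives the sure reward at both places. By (1) their fidelity is at least $1/4$, and thus $\rho(m)\le4$.

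The expected total reward is $T/2$ plus half the expected number of occurrences. The largest possible number is $\lfloor T/L\rfloor$, and an informed policy attains it. Until the first occurrence $\pi$ sees only fair coins. For some password, therefore, it produces an occurrence with probability at most $T2^{-k}\le1/2$. □

## 7 Environments with Exponent Below One Admit Self-Optimising Policies

**7.1 Theorem.** *Given finite action and perception spaces, there is a policy $\pi$ with the following properties.*

*(a) It is self-optimising in every environment $\mu$ with $\theta(\mu)<1$. In each of these its average reward converges, with probability 1, to $\lim_TV_T^{*\mu}/T$.*

*(b) If $\rho(m)\le cm^\theta$ for all $m$, where $0\le\theta<1$, then*

$$\frac1T\big(V_T^{*\mu}-V_T^{\pi\mu}\big)=O\big((\log T)^{-\eta}\big).$$

*Here $\eta>0$ depends only on $\theta$, and the implied constant only on $\theta$, $c$, $|\mathcal X|$ and $|\mathcal Y|$.*

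The agent cannot hope to estimate $\mu$, since it may never meet the same situation twice. Instead it cuts time into blocks and tries to match the best single plan for the blocks it has met. That plan is optimal for a mixture in $\mathcal K$, so it earns at least $V_e^-$ per block of length $e$. By Corollary 5.3 this is nearly all that can be earned.

**Proof.** Put $d:=2|\mathcal X||\mathcal Y|$. Episode $e=1,2,\dots$ consists of $d^{8e}$ blocks of $e$ cycles each. A *plan* is a deterministic policy for one block. The number $P_e$ of plans satisfies

$$1+\log P_e\le1+e|\mathcal X|^e\log|\mathcal Y|\le d^e.$$

*The policy.* With probability $2^{-e}$ a block is exploratory, and all its actions are uniformly random. Otherwise the policy follows a plan, drawn with weight proportional to

$$\exp\big(d^{-6e}\times\text{the plan's total score so far in this episode}\big).$$

After an exploratory block, each plan that would have chosen the same actions scores $(2|\mathcal Y|)^e$ times the reward of the block. All other scores are zero. Scores thus lie in $[0,d^{2e}]$.

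*One episode.* Let $h_i$ be the history before block $i$. The conditional expected score of a plan $\sigma$ in that block is $V_e^{\sigma\mu_{h_i}}$. The conditional expected reward of the block is at least the weighted average of these values, less $e2^{-e}$. For every $n$, the uniform mixture of $\mu_{h_1},\dots,\mu_{h_n}$ lies in $\mathcal K$, so

$$\max_\sigma\sum_{i=1}^nV_e^{\sigma\mu_{h_i}}\ge nV_e^- . \tag{6}$$

We use the bound for exponential weights [3, Theorem 2.2]. With $P$ plans, rate $\beta$ and arbitrary scores in $[0,B]$, the weighted average scores of $n$ rounds sum to at least the best total score minus $(\log P)/\beta+n\beta B^2/8$. In episode $e$ this deficit is at most $d^{7e}$.

Now consider the running sums of each plan's scores, of the weighted average scores, and of the block rewards. Subtracting conditional expectations gives $P_e+2$ martingales with increments bounded by $d^{2e}$. By the maximal Azuma–Hoeffding inequality, they all stay within $d^{7e}$ of zero throughout the episode, except with probability at most

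$$\delta_e:=4\exp\big(d^e-d^{2e}/2\big).$$

Outside this event, the three martingale bounds, the exponential weights bound and (6) show that, for every $n\le d^{8e}$, the first $n$ blocks earn at least

$$n\big(V_e^--e2^{-e}\big)-4d^{7e}. \tag{7}$$

*All episodes.* Let cycle $T$ lie in episode $E\ge2$. Then $d^{8(E-1)}\le T\le2Ed^{8E}$, so $E$ has order $\log T$. Discard the episodes before $E/2$ and the unfinished block, which together contain $O(Ed^{4E})$ cycles. Summing (7) over the remaining blocks gives

$$\frac{r_1+\dots+r_T}{T}\ \ge\ \min_{E/2\le e\le E}\frac{V_e^-}e-O\big(2^{-E/2}\big), \tag{8}$$

provided that none of these episodes is exceptional.

Since $\sum_e\delta_e<\infty$, with probability 1 only finitely many episodes are exceptional. The average reward therefore has lower limit at least $g^-$. By Lemma 3.3 its upper limit is at most $g^+$. When $\theta(\mu)<1$, these are equal by Corollary 5.3(a). Call the common value $g$. Bounded convergence gives $V_T^{\pi\mu}/T\to g$, and $V_T^-\le V_T^{*\mu}\le V_T^+$ gives $V_T^{*\mu}/T\to g$. This proves (a).

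For (b), inequality (8) fails with probability at most $\sum_{e\ge E/2}\delta_e=O(2^{-E/2})$, so it also holds in expectation. Lemma 3.3 and Corollary 5.3(b) give

$$V_e^-/e\ge g-O(e^{-\eta}),\qquad V_T^{*\mu}/T\le g+O(T^{-\eta}).$$

The loss per cycle is therefore $O(E^{-\eta})=O((\log T)^{-\eta})$. □

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[2] N. Berger, D. Conache, A. Johansson and A. Öberg. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891, 2023.

[3] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[4] D. P. de Farias and N. Megiddo. Combining expert advice in reactive environments. *Journal of the ACM*, 53(5), 2006.

[5] E. Even-Dar, S. M. Kakade and Y. Mansour. Reinforcement learning in POMDPs without resets. In *Proceedings of IJCAI*, 2005.

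[6] V. F. Farias, C. C. Moallemi, B. Van Roy and T. Weissman. Universal reinforcement learning. *IEEE Transactions on Information Theory*, 56(5), 2010.

[7] F. Hofbauer. Examples for the nonuniqueness of the equilibrium state. *Transactions of the American Mathematical Society*, 228, 1977.

[8] M. Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. In *Proceedings of COLT*, 2002.

[9] A. Johansson, A. Öberg and M. Pollicott. Unique Bernoulli $g$-measures. *Journal of the European Mathematical Society*, 14(5), 2012.

[10] S. Legg and M. Hutter. Ergodic MDPs admit self-optimising policies. Technical Report IDSIA-21-04, IDSIA, 2004.

[11] J. Poland and M. Hutter. Defensive universal learning with experts. In *Proceedings of ALT*, 2005.

[12] D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405(3), 2008.
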